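\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\I}{\mathrm I}

\title{From one direction to all:\\ dimension-free Gram operator estimates without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a Gram operator on a separable Hilbert space can be estimated in all directions at once as soon as its quadratic form can be estimated in each fixed direction. Nothing else is assumed about the law of the data. The relative error is preserved up to a factor arbitrarily close to one, and the price of uniformity is an effective dimension added to the logarithm of the inverse failure probability. We show that this price is unavoidable. As an application, Giulini's direction-dependent bound extends from i.i.d.\ samples to heavy-tailed, adversarially corrupted sequences whose one-dimensional projections are geometrically strongly mixing, with no logarithmic factor in the error.
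\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis and its kernel and functional variants require an estimate of the Gram operator
\[
G\theta=\E\bigl[\langle\theta,X\rangle X\bigr]
\]
of a random vector $X$ in a separable Hilbert space $\cH$. The directions they use are chosen after seeing the data. One therefore wants to estimate $N(\theta)=\langle G\theta,\theta\rangle$ for all $\theta$ simultaneously, with a small relative error.

Giulini \cite[Propositions 2.3 and 3.2]{G} did this for an i.i.d.\ sample of size $n$ such that $\E\langle\theta,X\rangle^4\le\kappa N(\theta)^2$. Given $\kappa$, a bound on $\Tr(G)$ and a threshold $\sigma$ of order at least $\kappa\Tr(G)/n$, her estimator satisfies, with probability $1-2\epsilon$ and for all unit vectors $\theta$,
\begin{equation}\label{giulini}
\left|\frac{\max\{N(\theta),\sigma\}}{\max\{\widehat N(\theta),\sigma\}}-1\right|
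=\mathcal O\Biggl(\sqrt{\frac\kappa n\Bigl(\frac{\Tr(G)}{\max\{N(\theta),\sigma\}}+\log\frac{\log n}\epsilon\Bigr)}\Biggr).
\end{equation}

The i.i.d.\ case has since been studied in depth. After \cite{CG,MZ}, optimal operator norm bounds under adversarial corruption were obtained by Abdalla and Zhivotovskiy \cite{AZ} and by Oliveira and Rico \cite{OR}. Weaker moment conditions are treated in \cite{ORT}, and corrupted Gaussian samples in \cite{MiZ}. Ostrovskii and Rudi \cite{OsR} gave bounds relative to $G+\lambda\I$, and Abdalla and Mendelson \cite{AM} refined the dependence on the direction. Bartl and Mendelson \cite{BM} combine arbitrary scalar estimators by chaining, but they need to know $N$ beforehand up to a constant factor. For dependent data, the closest results we know of are operator norm inequalities for bounded matrices, with a dimensional factor \cite{BMY,NSW}, and the dimension-free operator norm bounds of \cite{NAI}, proved under a weak dependence condition on the whole process.

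We show that \eqref{giulini} is a case of a general principle, in which independence and moments play no role. Suppose that, for each fixed $\theta$, we can estimate $N(\theta)$ with relative error $\varphi_s$ and failure probability $e^{-s}$. We then estimate it in all directions with relative error $(1+\delta)\varphi_s$, where
\[
s=(1+\delta)\log(\epsilon^{-1})+\mathcal O\bigl(\delta^{-1}D_G(\lambda)\bigr),\qquad \lambda=\max\{N(\theta),\sigma\},
\]
and
\begin{equation}\label{defD}
d_G(\lambda)=\Tr\bigl[G(G+\lambda\I)^{-1}\bigr],\qquad
D_G(\lambda)=d_G(\lambda)+\log\Bigl(e+\log_+\frac{\Tr(G)}\lambda\Bigr).
\end{equation}
No prior information on $G$ is used. We have $1\le D_G(\lambda)\le1+2\Tr(G)/\lambda$, and $D_G(\lambda)$ is only logarithmic in $1/\lambda$ when the eigenvalues decay geometrically. By comparison, the usual net argument adds the ambient dimension to $s$, and gives an error proportional to $\|G\|$ instead of $N(\theta)$.

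Our main application concerns sequences whose projections are geometrically strongly mixing, and of which $n_0$ terms have been replaced by an adversary. There the right-hand side of \eqref{giulini} becomes
\begin{equation}\label{intro2}
(1+\delta)\sqrt{\frac{2v}n\Bigl(\log(\epsilon^{-1})+n_0\log4+\frac C\delta D_G(\lambda)\Bigr)},
\end{equation}
where $v$ is a long-run relative variance, equal to $\kappa-1$ for an i.i.d.\ sample. Given $v$, the mixing time affects only the range of admissible $\lambda$ and $\epsilon$. The results are statistical: our estimators are not computationally efficient, and our numerical constant in front of the dimension term is much larger than the one in \cite{G}.

The proof rests on the fact that a polynomial of degree two is determined by approximate values on most of a Gaussian space. We can thus discard the directions in which the scalar estimator fails, whatever it returns there. Several ingredients come from earlier work. Gaussian perturbations of the direction are the tool of \cite{G,CG}, and \cite{MiZ} applies them to medians. A descent through the regularization levels appears in \cite{OsR}, and confidence levels are combined in the spirit of \cite{DLLO}. Our scalar estimator joins Catoni's $M$-estimator \cite{C}, in the form used in \cite{G}, with the Cantor-type blocks of Merlev\`ede, Peligrad and Rio \cite{MPR}.

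\medskip
Sections \ref{fin} and \ref{inf} establish the principle in finite and infinite dimension. Section \ref{dep} applies it to dependent samples, and Section \ref{low} shows that both terms of \eqref{defD} are needed. The longer proofs are gathered in Section \ref{proofs}.

\section{The finite-dimensional setting}\label{fin}

For a symmetric matrix $A$ we write $A(\theta)=\langle A\theta,\theta\rangle$. Positive means positive semi-definite, and matrices are ordered as quadratic forms. The letters $C$ and $c$ denote positive numerical constants.

Let $G\ne0$ be an unknown positive $d\times d$ matrix and let $N(\theta)=G(\theta)$. The data may be of any kind. For $s=1,\dots,S$ we are given a number $\varphi_s>0$ and a real statistic $\widetilde N_s(\theta)$, jointly measurable in $\theta$ and the data. Our only hypothesis is that, for each fixed $\theta$ with $N(\theta)>0$,
\begin{equation}\label{H}\tag{H}
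\PP\Bigl(\bigl|\widetilde N_s(\theta)-N(\theta)\bigr|>\varphi_sN(\theta)\Bigr)\le e^{-s},\qquad 1\le s\le S.
\end{equation}

We test a candidate matrix against these statistics in random directions adapted to its own spectrum. For $x\in\R$ and $a>0$, put
\[
\chi_s(x,a)=\min\Bigl\{1,\;s\Bigl(\frac{|x-a|}{\varphi_sa}-1\Bigr)_+\Bigr\}.
\]
This continuous function vanishes when $|x-a|\le\varphi_sa$, and equals one when $|x-a|\ge(1+1/s)\varphi_sa$. For a positive matrix $A\ne0$, define
\[
\pi_{A,j}=\mathcal N\Bigl(0,\bigl(\I+2^jA/\Tr(A)\bigr)^{-1}\Bigr),\qquad j\ge0,
\]
and
\begin{equation}\label{crit}
\cE(A)=\sum_{s=1}^S\sum_{j=0}^\infty\frac{e^s}{s(s+1)(j+1)(j+2)}\int\chi_s\bigl(\widetilde N_s(\xi),A(\xi)\bigr)\,\mathrm d\pi_{A,j}(\xi).
\end{equation}
The criterion $\cE$ is continuous in $A$, by Scheff\'e's lemma and dominated convergence. Hypothesis \eqref{H} and Fubini's theorem give
\begin{equation}\label{mean}
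\E\bigl[\cE(G)\bigr]\le1.
\end{equation}
The rest of the argument is deterministic: two matrices with a small criterion must be close at every scale.

\begin{lem}\label{rigid}
Let $A$ and $M$ be non-zero positive matrices with $\max\{\cE(A),\cE(M)\}<e^t$, where $t\ge0$. Let $\lambda>0$ and $\delta\in\,]0,1]$, and let $s\le S$ satisfy
\[
\varphi_s\le1/4,\qquad s\ge(1+\delta)t+4000\,D_M(\lambda)/\delta.
\]
Then $D_A(\lambda)\le400\,D_M(\lambda)$ and, for any $\theta$,
\begin{equation}\label{close}
|A(\theta)-M(\theta)|\le(1+\delta/3)\,\varphi_s\bigl[A(\theta)+M(\theta)+\delta\lambda\|\theta\|^2\bigr].
\end{equation}
\end{lem}

The lemma is proved in Section \ref{pfrigid}.

Fix a dense sequence $\mathcal A$ of non-zero positive matrices. Our matrix estimator $Q$ is the first element of $\mathcal A$ with $\cE(Q)<\inf_{\mathcal A}\cE+1$. It does not depend on a confidence level. Given $\epsilon\in\,]0,1[$, we also put
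\[
\mathcal C=\{A\in\mathcal A:\cE(A)<2/\epsilon\},\qquad
B_-(\theta)=\inf_{A\in\mathcal C}A(\theta),\qquad B_+(\theta)=\sup_{A\in\mathcal C}A(\theta),
\]
and $\widehat N=(B_-+B_+)/2$, with $\widehat N=0$ if $\mathcal C$ is empty or unbounded. The following proposition is our main result.

\begin{prop}\label{main}
Assume \eqref{H}. With probability at least $1-\epsilon$, for any $\theta$, any $\lambda>0$, any $\delta\in\,]0,1]$ and any integer $s\le S$ such that
\begin{equation}\label{level}
\varphi_s\le1/4,\qquad s\ge(1+\delta)\log(\epsilon^{-1})+C\,D_G(\lambda)/\delta,
\end{equation}
we have
\begin{align}
|\widehat N(\theta)-N(\theta)|&\le(1+\delta)\,\varphi_s\max\bigl\{\widehat N(\theta),\lambda\|\theta\|^2\bigr\},\label{bN}\\
|Q(\theta)-N(\theta)|&\le4\,\varphi_s\bigl[N(\theta)+\lambda\|\theta\|^2\bigr].\label{bQ}
\end{align}
\end{prop}

\begin{proof}
By \eqref{mean}, the event $\cE(G)<1/\epsilon$ has probability at least $1-\epsilon$. On this event, continuity shows that $Q\in\mathcal C$ and that $G$ is in the closure of $\mathcal C$. Hence $B_-\le N\le B_+$.

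Take $t=\log(2/\epsilon)$ and $C=400\cdot4000+2$. Lemma \ref{rigid} with $M=G$ shows that any $A\in\mathcal C$ satisfies $D_A(\lambda)\le400D_G(\lambda)$. Since $(1+\delta/3)\varphi_s\le1/3$, it also gives $A\le2G+\lambda\I/2$. Inserting this in the right-hand side of \eqref{close}, with $A=Q$, proves \eqref{bQ}.

The bound on $D_A(\lambda)$ allows us to apply the lemma to any two elements of $\mathcal C$. Therefore
\[
|\widehat N(\theta)-N(\theta)|\le\frac{B_+(\theta)-B_-(\theta)}2\le(1+\delta/3)\varphi_s\bigl[\widehat N(\theta)+\delta\lambda\|\theta\|^2/2\bigr],
\]
and \eqref{bN} follows from $(1+\delta/3)(1+\delta/2)\le1+\delta$.
\end{proof}

To recover the form \eqref{giulini}, let $\|\theta\|=1$, $x=\max\{N(\theta),\sigma\}$ and $\widehat x=\max\{\widehat N(\theta),\sigma\}$. With $\lambda=x/2$, inequality \eqref{bN} gives $|\widehat x-x|\le(1+\delta)\varphi_s\max\{\widehat x,x/2\}$. As $(1+\delta)\varphi_s\le1/2$, this excludes $\widehat x<x/2$. Moreover $D_G(x/2)\le2D_G(x)$. After doubling $C$ we obtain
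\begin{equation}\label{ratio}
\left|\frac{\max\{N(\theta),\sigma\}}{\max\{\widehat N(\theta),\sigma\}}-1\right|\le(1+\delta)\varphi_s
\end{equation}
whenever \eqref{level} holds with $\lambda=\max\{N(\theta),\sigma\}$. One estimator and one event serve for all thresholds $\sigma$.

\section{The infinite-dimensional setting}\label{inf}

Now let $G\ne0$ be a positive trace class operator on $\cH$. The data are vectors $X_1,\dots,X_n\in\cH$ with an arbitrary joint law, and the statistics in \eqref{H} have the form
\[
\widetilde N_s(\theta)=\Psi_s\bigl(\langle\theta,X_1\rangle,\dots,\langle\theta,X_n\rangle\bigr)
\]
for Borel functions $\Psi_s:\R^n\to\R$.

Let $(e_l)$ be an orthonormal basis, and let $W$ be a centered Gaussian process on $\cH$ with $\E[W(x)W(y)]=\langle x,y\rangle$, independent of the data. For a positive trace class operator $A\ne0$, put $R=(\I+2^jA/\Tr(A))^{-1}$. We define $\cE(A)$ by \eqref{crit}, with the integral replaced by
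\begin{equation}\label{cyl}
\E_W\,\chi_s\Bigl(\Psi_s\bigl(W(R^{1/2}X_1),\dots,W(R^{1/2}X_n)\bigr),\ \sum_lW(R^{1/2}A^{1/2}e_l)^2\Bigr).
\end{equation}
In finite dimension the two definitions agree. Take for $\mathcal A$ a sequence of non-zero positive operators of finite rank, dense in the positive cone for the trace norm, and define $Q$ and $\widehat N$ as before.

\begin{prop}\label{hilbert}
In this setting Proposition \ref{main} holds without change for all $\theta\in\cH$, and so does \eqref{ratio}.
\end{prop}

See Section \ref{pfhilbert} for the proof. The estimator $Q$ is positive and has finite rank, and its error bound contains no approximation term. Choosing $\lambda=\|G\|$ gives
\[
\|Q-G\|\le8\varphi_s\|G\|,\qquad s=\bigl\lceil2\log(\epsilon^{-1})+3C\Tr(G)/\|G\|\bigr\rceil,
\]
provided $s\le S$ and $\varphi_s\le1/4$. For example, in this range the rates of \cite{AZ,OR} follow from the scalar bound for the trimmed mean \cite[Proposition 3.4]{OR}.

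\section{Dependent and corrupted samples}\label{dep}

Let $X_1,\dots,X_n\in\cH$ have a common trace class Gram operator $G\ne0$. They need not be identically distributed. We assume that there are known numbers $v>0$ and $\tau\ge0$ such that, for each fixed $\theta$, the variables $Z_i=\langle\theta,X_i\rangle^2$ have the two following properties. First, for any interval $J\subset\{1,\dots,n\}$,
\begin{equation}\label{V}
\Var\Bigl(\sum_{i\in J}Z_i\Bigr)\le v\,|J|\,N(\theta)^2.
\end{equation}
Second, for any $i$, any lag $g\ge1$ and any events $E\in\sigma(Z_1,\dots,Z_i)$ and $F\in\sigma(Z_{i+g},\dots,Z_n)$,
\begin{equation}\label{M}
|\PP(E\cap F)-\PP(E)\PP(F)|\le e^{-g/\tau}.
\end{equation}
The value $\tau=0$ stands for independence. Before we observe the sample, an adversary who sees all of it may replace up to $n_0$ terms, where $n_0$ is known.

\begin{prop}\label{mixing}
Fix $\delta\in\,]0,1]$ and $\epsilon\in\,]0,1[$, and put
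\[
L(\lambda)=\log(\epsilon^{-1})+n_0\log4+C\,D_G(\lambda)/\delta.
\]
There are an estimator $\widehat N$ and a positive finite rank estimator $Q$, the latter not depending on $\epsilon$, with the following property. With probability at least $1-\epsilon$, for any $\theta\in\cH$ and any $\lambda>0$ such that
\begin{equation}\label{range}
L(\lambda)\bigl[1+v+\tau\log L(\lambda)\bigr]\le c\,\delta^2n,
\end{equation}
we have
\begin{align*}
|\widehat N(\theta)-N(\theta)|&\le(1+\delta)\sqrt{\frac{2vL(\lambda)}n}\,\max\bigl\{\widehat N(\theta),\lambda\|\theta\|^2\bigr\},\\
|Q(\theta)-N(\theta)|&\le8\sqrt{\frac{2vL(\lambda)}n}\,\bigl[N(\theta)+\lambda\|\theta\|^2\bigr].
\end{align*}
\end{prop}

The proof is in Section \ref{pfmixing}. The argument leading to \eqref{ratio} turns the first inequality into \eqref{intro2}.

Under the assumptions of \cite{G} we may take $v=\kappa-1$ and $\tau=n_0=0$. We then get \eqref{giulini} with $D_G(\lambda)$ in place of $\Tr(G)/\lambda$, without the term $\log\log n$, and without knowing the trace.

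Suppose next that $X_i$ is a function of a stationary Markov chain whose transition operator has norm $\rho<1$ on the centered square integrable functions. Under the same kurtosis bound, \eqref{V} and \eqref{M} hold with
\[
v=(\kappa-1)\frac{1+\rho}{1-\rho},\qquad\tau=\frac1{\log(1/\rho)}.
\]

Condition \eqref{M} does not allow a reduction to the i.i.d.\ case by the usual coupling argument. Consider the stationary Gaussian sequence $X_{i+1}=\rho X_i+\sqrt{1-\rho^2}\,\zeta_{i+1}$, where $0<\rho<1$, the $\zeta_i$ are independent with law $\mathcal N(0,G)$, and $G$ has infinite rank. Each projection is a scalar Gaussian autoregression, so the proposition applies. However, the conditional law of $X_{i+g}$ given $X_i$ has covariance $(1-\rho^{2g})G$, and is singular with respect to $\mathcal N(0,G)$. All the $\beta$-mixing coefficients are thus equal to one.

Hypothesis \eqref{H} can also be checked without any exponential moment, as the next result shows.

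\begin{cor}
Let $X_1,\dots,X_n$ be $q$-wise independent, $2\le q\le n$, with common Gram operator $G$ and kurtosis at most $\kappa$. Then Proposition \ref{hilbert} applies with $S=\lfloor q/2\rfloor$ and $\varphi_s=7\sqrt{\kappa s/n}$.
\end{cor}

\begin{proof}
Let $Y_1,\dots,Y_{2s}$ be the means of the $Z_i$ on disjoint blocks of size $\lfloor n/(2s)\rfloor$, and let $\widetilde N_s(\theta)$ be their median. Then $\Var(Y_j)\le4\kappa sN(\theta)^2/n$. Each monomial in a product of $s$ distinct factors $(Y_j-N(\theta))^2$ involves at most $q$ observations, so the expectation of the product factorizes. If the median errs by more than $\varphi_sN(\theta)$, so do at least $s$ block means. By Markov's inequality this has probability at most $\binom{2s}s(4/49)^s\le e^{-s}$.
\end{proof}

\section{Lower bounds}\label{low}

Neither term of $D_G(\lambda)$ can be dispensed with in Proposition \ref{main}. Put
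\[
\operatorname{err}_\lambda(Q,G)=\sup_{\theta\ne0}\frac{|Q(\theta)-G(\theta)|}{G(\theta)+\lambda\|\theta\|^2},
\]
so that \eqref{bQ} reads $\operatorname{err}_\lambda(Q,G)\le4\varphi_s$. By a model we mean a family of laws for the data, each with its matrix $G$, for which the same statistics satisfy \eqref{H}.

\begin{prop}\label{lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $M$ be a positive matrix, $\lambda>0$, $r=d_M(\lambda)\ge40$ and $0<a\le1/r$. There is a model with $\varphi_s=2as$, whose matrices are rank one perturbations of $M$ with $d_G(\lambda)\le r+1$, in which any estimator satisfies $\operatorname{err}_\lambda(Q,G)\ge ar/24$ with probability at least $1/4$ under some law.
\item[(ii)] For any $S\ge1$ there are $\lambda>0$ and a model in dimension two, with $D_G(\lambda)\le CS$ and $\varphi_s\le1/16$ for all $s\le S$, in which any estimator satisfies $\operatorname{err}_\lambda(Q,G)>1/4$ with probability at least $1/2$ under some law.
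\end{enumerate}
\end{prop}

We prove this in Section \ref{pflower}. For $\epsilon<1/4$, part (i) shows that \eqref{bQ} requires $s\ge r/192$, whatever the spectrum of $M$. In part (ii) we have $d_G(\lambda)\le2$, and yet no level $s\le S$ suffices. These statements concern the general principle. We do not know whether the logarithm in the range condition \eqref{range} is necessary.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{rigid}}\label{pfrigid}

If $f$ is a polynomial of degree at most two in a Gaussian vector, hypercontractivity gives $\|f\|_4\le3\|f\|_2$ \cite[Theorem 5.10]{J}. H\"older's inequality then gives $\|f\|_2\le9\|f\|_1$. Hence, for any event $F$ of probability at most $p$, we have $\E[|f|\mathbf 1_F]\le9\sqrt p\,\E|f|$, that is,
\begin{equation}\label{poly}
(1-9\sqrt p)\,\E|f|\le\E\bigl[|f|\mathbf 1_{F^c}\bigr].
\end{equation}

Write $D=D_M(\lambda)$, $\Delta=A-M$, $\Sigma=A+M$ and $\lambda_j=2^{-j}\Tr(M)$. Let $J\ge0$ be the smallest integer with $\lambda_J\le\lambda$. For $j\le J$,
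\begin{equation}\label{scales}
d_M(\lambda_j)\le2D,\qquad\log\bigl[(j+1)(j+2)\bigr]\le3D.
\end{equation}
Indeed, $d_M(\lambda_0)\le1\le D$, and $\lambda_J>\lambda/2$ when $J\ge1$. The second inequality follows from $J+2\le\frac32\bigl(e+\log_+(\Tr(M)/\lambda)\bigr)$.

Introduce
\begin{gather*}
U_j=\frac{2^jA}{\Tr(A)},\qquad V_j=\frac{2^jM}{\Tr(M)},\qquad R_j=(\I+U_j+V_j)^{-1},\\
T_j=\Tr\bigl[(\I+U_j)^{-1}V_j\bigr]+\Tr\bigl[(\I+V_j)^{-1}U_j\bigr].
\end{gather*}
We show by induction on $j\le J$ that $T_j\le1000D$. This holds for $j=0$, since $T_0\le2$. In the three steps below we assume it for a given $j\le J$.

\medskip\noindent
\textbf{Step 1. A common set of good directions.}
Let $F_A$ be the set of $\xi$ such that $\chi_s(\widetilde N_s(\xi),A(\xi))=1$, together with the null set where $A(\xi)=0$. Define $F_M$ in the same way and put $F=F_A\cup F_M$. By the triangle inequality,
\begin{equation}\label{good}
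|\Delta(\xi)|\le(1+1/s)\varphi_s\Sigma(\xi),\qquad\xi\notin F.
\end{equation}
By \eqref{crit} and \eqref{scales}, both $\pi_{A,j}(F_A)$ and $\pi_{M,j}(F_M)$ are at most $s(s+1)e^{t-s+3D}$.

For $h\in\R^d$ let $\nu_h=\mathcal N(h,R_j)$. We have
\[
\frac{\mathrm d\nu_0}{\mathrm d\pi_{A,j}}(\xi)=\Bigl(\frac{\det(\I+U_j+V_j)}{\det(\I+U_j)}\Bigr)^{1/2}e^{-V_j(\xi)/2}\le e^{T_j/2},
\]
and the same bound holds with respect to $\pi_{M,j}$. Thus $\nu_0(F)\le(2s)^2e^{t-s+503D}$.

Put $\beta=1000D/\delta$, and suppose that $R_j^{-1}(h)\le\beta$. Since $\int(\mathrm d\nu_h/\mathrm d\nu_0)^2\,\mathrm d\nu_0=\exp[R_j^{-1}(h)]$, the Cauchy--Schwarz inequality gives
\[
\nu_h(F)^2\le(2s)^2\exp\bigl(t-s+1503D/\delta\bigr).
\]
The assumption on $s$ implies both $s-t\ge\delta s/2$ and $s-t\ge4000D/\delta$, so that $s-t\ge\delta s/4+2000D/\delta$. Also $2\log(2s)\le\delta s/4+2\log(16/\delta)$. Therefore
\[
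\nu_h(F)^2\le(16/\delta)^2e^{-497/\delta}\le(\delta/100)^4.
\]

\medskip\noindent
\textbf{Step 2. From most directions to all directions.}
Apply \eqref{poly} to the polynomial $\Delta(\xi)$ under $\nu_h$, with $\sqrt p=\delta/100$. Using \eqref{good} and $1/s\le\delta/100$, we get
\[
\int|\Delta|\,\mathrm d\nu_h\le\varphi'\int\Sigma\,\mathrm d\nu_h,\qquad\text{where }\varphi'=(1+\delta/8)\varphi_s\le1/3.
\]
In particular,
\begin{equation}\label{shift}
\bigl|\Delta(h)+\Tr(R_j\Delta)\bigr|\le\varphi'\bigl[\Sigma(h)+\Tr(R_j\Sigma)\bigr]\qquad\text{when }R_j^{-1}(h)\le\beta.
\end{equation}
Taking $h=0$ shows that $\Tr(R_jA)$ and $\Tr(R_jM)$ are within a factor two of each other. Since $\I/3\le R_0\le\I$, the case $j=0$ gives
\begin{equation}\label{traces}
1/6\le\Tr(A)/\Tr(M)\le6.
\end{equation}
Moreover $R_j\le(\I+V_j)^{-1}$, so that $\Tr(R_jM)\le\lambda_jd_M(\lambda_j)\le2\lambda_jD$. Hence
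\begin{equation}\label{noise}
\Tr(R_jA)\le4\lambda_jD,\qquad\Tr(R_j\Sigma)\le6\lambda_jD.
\end{equation}
Combining \eqref{shift} at $h$ and at $0$ yields $|\Delta(h)|\le\varphi'[\Sigma(h)+12\lambda_jD]$. Given $\theta\ne0$, choose $h$ proportional to $\theta$ with $R_j^{-1}(h)=\beta$. By homogeneity,
\[
|\Delta(\theta)|\le\varphi'\Bigl[\Sigma(\theta)+\frac{12\delta}{1000}\,\lambda_jR_j^{-1}(\theta)\Bigr].
\]
By \eqref{traces}, $\lambda_jR_j^{-1}\le\lambda_j\I+6\Sigma$. As $(1+\delta/8)^2\le1+\delta/3$, we conclude that
\begin{equation}\label{closej}
|\Delta(\theta)|\le(1+\delta/3)\varphi_s\bigl[\Sigma(\theta)+\delta\lambda_j\|\theta\|^2\bigr],\qquad\theta\in\R^d.
\end{equation}

\medskip\noindent
\textbf{Step 3. Passing to the next scale.}
Inequality \eqref{closej} implies $A\le2M+\lambda_j\I/2$ and $M\le2A+\lambda_j\I/2$. With \eqref{traces}, this gives $U_j\le12V_j+3\I$ and $V_j\le12U_j+\I/2$. Consequently
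\begin{equation}\label{resolv}
(\I+U_j)^{-1}\le13R_j,\qquad(\I+V_j)^{-1}\le13R_j.
\end{equation}
Since $U_j+V_j\le6\Sigma/\lambda_j$, inequalities \eqref{resolv} and \eqref{noise} improve the induction hypothesis to $T_j\le13\cdot36D$. From the definition of $T_j$ we have $T_{j+1}\le2T_j\le936D$, which closes the induction.

\medskip
Inequality \eqref{closej} with $j=J$ proves \eqref{close}. By \eqref{traces} and \eqref{resolv}, $(A+\lambda_J\I)^{-1}\le78R_J/\lambda_J$, so \eqref{noise} gives $d_A(\lambda)\le d_A(\lambda_J)\le312D$. By \eqref{traces} again, the logarithmic term of $D_A(\lambda)$ is at most $2D$. Hence $D_A(\lambda)\le400D$. \qed

\subsection{Proof of Proposition \ref{hilbert}}\label{pfhilbert}

Fix the data. Let positive operators $A_k$ converge to $A\ne0$ in trace norm, and let orthogonal projectors $P_k$ converge strongly to $\I$. We claim that the criterion of $A_k$ computed from $P_kX_1,\dots,P_kX_n$ converges to $\cE(A)$. By dominated convergence it is enough to treat one term \eqref{cyl}.

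The corresponding operators $R_k^{1/2}$ converge to $R^{1/2}$ in operator norm. By the Powers--St\o rmer inequality $\|A_k^{1/2}-A^{1/2}\|_{\mathrm{HS}}^2\le\Tr|A_k-A|$, the square roots $A_k^{1/2}$ converge in Hilbert--Schmidt norm. So the second argument of $\chi_s$ converges in probability, and its limit is almost surely positive.

The Gaussian vectors $y_k=(W(R_k^{1/2}P_kX_i))_{i\le n}$ converge in $L^2$ to $y=(W(R^{1/2}X_i))_{i\le n}$. They all lie in the subspace of $\R^n$ orthogonal to the linear relations among the $X_i$. On this subspace $y$ is non-degenerate, because $R$ is invertible. Hence the laws converge in total variation. By Lusin's theorem, $\Psi_s$ agrees with a continuous function outside a set of arbitrarily small probability for $y$, and thus for $y_k$ when $k$ is large. It follows that $\Psi_s(y_k)\to\Psi_s(y)$ in probability. As $\chi_s$ is bounded and continuous, the claim is proved.

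Taking $P_k=\I$ shows that $\cE$ is continuous in trace norm. Now let $P_k$ project onto the span of $e_1,\dots,e_k$, and let $\cE_k$ be the criterion \eqref{crit} on this span. The claim gives
\[
\cE_k(P_kAP_k)\longrightarrow\cE(A).
\]
Hypothesis \eqref{H} holds on the span for the matrix $P_kGP_k$, so \eqref{mean} follows from Fatou's lemma.

If $A$ and $M$ satisfy the assumptions of Lemma \ref{rigid}, so do their compressions for large $k$, since $D_{P_kMP_k}(\lambda)\le D_M(\lambda)$ by the min-max principle. Both conclusions pass to the limit, because the compressions converge in trace norm. The proof of Proposition \ref{main} used only continuity, \eqref{mean} and this lemma, so it applies. \qed

\subsection{Proof of Proposition \ref{mixing}}\label{pfmixing}

It remains to solve the problem in one direction.

\begin{lem}\label{scalar}
Let $\delta\in\,]0,1]$, $s\ge1$ and $m=s+n_0\log4+2$. Assume \eqref{V}, \eqref{M} and
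\begin{equation}\label{range0}
m\bigl[1+v+\tau\log(m/\delta)\bigr]\le c_0\delta^2n,
\end{equation}
where $c_0$ is a small numerical constant. Then some Borel function of the observed projections satisfies \eqref{H} at level $s$, with $\varphi_s=(1+\delta)\sqrt{2vm/n}\le1/4$.
\end{lem}

\begin{proof}
Let $K$ be the smallest power of two with $K\ge100m/\delta$. Put
\[
b=\Bigl\lfloor\frac{n-3\tau K\log K}K\Bigr\rfloor,\qquad y=(1+\delta/2)\sqrt{\frac{2vm}n}.
\]
For $c_0$ small enough, \eqref{range0} gives $Kb\ge(1-\delta/50)n$ and $y\le\delta/50$.

\emph{The blocks.} A group of order $0$ is a block of $b$ consecutive indices. For $1\le l\le\log_2K$, a group of order $l$ consists of two groups of order $l-1$ separated by $\lfloor\tau(2^l\log4+\log K)\rfloor$ unused indices. The group of order $\log_2K$ has $K$ blocks, and its gaps have total length at most
\[
\sum_{l=1}^{\log_2K}K2^{-l}\,\tau(2^l\log4+\log K)\le3\tau K\log K.
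\]
It therefore fits in $\{1,\dots,n\}$.

Let $\omega_j\in[1/2,2]$ be a function of the uncorrupted $Z_i$ in block $j$. Consider a group of order $l$, and let $U$ and $V$ be the products of the $\omega_j$ over its two halves. Integrating \eqref{M} over the level sets of $U$ and $V$, we get
\[
\E[UV]-\E U\,\E V\le K^{-1}4^{-2^l}\|U\|_\infty\|V\|_\infty\le K^{-1}2^{-2^l}\le K^{-1}\,\E U\,\E V.
\]
There are $K-1$ groups of positive order. Hence
\begin{equation}\label{prod}
\E\prod_{j=1}^K\omega_j\le e\prod_{j=1}^K\E\,\omega_j.
\end{equation}

\emph{The estimator.} Let $\psi$ be the odd function equal to $-\log(1-z+z^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty[$. It is continuous and non-decreasing, and $e^{\pm\psi(z)}\le1\pm z+z^2/2$ \cite{C}. Put
\[
w=y^2+(1+y)^2v/b,\qquad\mu=y/w,\qquad f(x)=\sum_{j=1}^K\psi\bigl(\mu(Y_j/x-1)\bigr),
\]
where $Y_j$ is the mean of the $Z_i$ on block $j$. Let $\widetilde f$ be the same function computed from the observed sample. It is continuous, non-increasing and negative for large $x$, and $|\widetilde f-f|\le n_0\log4$. Define the Borel statistic
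\[
\widetilde N_s(\theta)=\inf\{x>0:\widetilde f(x)\le0\}.
\]

Let $x_\pm=N(\theta)/(1\mp y)$. The variable $Y_j/x_\pm-1$ has mean $\mp y$ and, by \eqref{V}, second moment at most $w$. By \eqref{prod},
\[
\E\,e^{\pm f(x_\pm)}\le\exp\bigl[1+K(-\mu y+\mu^2w/2)\bigr]=\exp\Bigl(1-\frac{Ky^2}{2w}\Bigr)\le e^{1-m}.
\]
The last inequality holds because
\[
\frac{2mw}{Ky^2}=\frac{2m}K+\frac n{Kb}\,\frac{(1+y)^2}{(1+\delta/2)^2}\le\frac\delta{50}+\frac{1+\delta/10}{1+\delta}\le1.
\]
By Markov's inequality, each of the two events $\pm\widetilde f(x_\pm)\ge0$ has probability at most $4^{n_0}e^{1-m}=e^{-s-1}$. Outside their union, $x_-\le\widetilde N_s(\theta)\le x_+$, and the relative error is at most $y/(1-y)\le\varphi_s$.
\end{proof}

Use this lemma with $\delta'=\delta/5$, and let $S$ be the largest level for which \eqref{range0} holds. Denoting by $C_1$ the constant of \eqref{level}, apply Proposition \ref{hilbert} with $\delta'$ and
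\[
s=\bigl\lceil(1+\delta')\log(\epsilon^{-1})+C_1D_G(\lambda)/\delta'\bigr\rceil.
\]
If $C\ge5C_1+3$, then $m\le(1+\delta')L(\lambda)$. Since $L(\lambda)\ge C/\delta$, we also have $\log(m/\delta')\le2\log L(\lambda)$. Thus \eqref{range} implies $s\le S$ when $c$ is small enough. The two stated bounds follow from \eqref{bN}, \eq{}ref-free estimate $\varphi_s\le(1+\delta')^{3/2}\sqrt{2vL(\lambda)/n}$, \eqref{bQ} and $(1+\delta')^{5/2}\le1+\delta$. \qed

\subsection{Proof of Proposition \ref{lower}}\label{pflower}

\emph{Part (i).} Write $\bar x=(M+\lambda\I)^{-1/2}x$. The parameter is a vector $x$ with $\|\bar x\|^2\le2r$, and $G_x=M+axx^\top$. By interlacing, $d_{G_x}(\lambda)\le r+1$. Also $G_x+\lambda\I\le3(M+\lambda\I)$.

We observe the matrix $M+a(xx^\top+yy^\top)$, where $y\sim\mathcal N(0,M)$, and take its quadratic form as $\widetilde N_s$. The error $a\langle\theta,y\rangle^2$ exceeds $2asM(\theta)$ with probability at most $e^{-s}$, which proves \eqref{H}.

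Now draw $x$ from $\mathcal N(0,M)$, independently of $y$. The covariance of $\bar x$ has trace $r$ and norm at most one. So $\Var(\|\bar x\|^2)\le2r$ and $\E[\langle\bar x,\bar y\rangle^2/\|\bar x\|^2]\le1$. With probability at least $1-20/r\ge1/2$, both $\|\bar x\|^2$ and $\|\bar y\|^2$ lie in $[r/2,2r]$, and
\[
\|\bar x\bar x^\top-\bar y\bar y^\top\|\ge\|\bar x\|^2-\langle\bar x,\bar y\rangle^2/\|\bar x\|^2\ge r/4.
\]
On this event, any $Q$ satisfies $\max\{\operatorname{err}_\lambda(Q,G_x),\operatorname{err}_\lambda(Q,G_y)\}\ge ar/24$. The observation is symmetric in $x$ and $y$. Hence, with probability at least $1/4$, $x$ is an admissible parameter and $\operatorname{err}_\lambda(Q,G_x)\ge ar/24$. The same then holds for some fixed $x$.

\medskip\noindent
\emph{Part (ii).} Let $m=\lceil100e^S\rceil$ and $\lambda=m^{-2m}/2$. The observation is a pair $(x,j)\in[0,1[\,\times\{1,\dots,m\}$. With $x'=m^{-j}\lfloor m^jx\rfloor$, define
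\[
G_x(\theta)=(\theta_1-x\theta_2)^2,\qquad G'_{x',j}(\theta)=(\theta_1-x'\theta_2)^2+m^{-2j}\theta_2^2.
\]
These matrices have trace at most $3$, so $D_G(\lambda)\le CS$ for each of them.

The model contains two families of laws. In the first, $x$ is fixed, $j$ is uniform and $G=G_x$. In the second, $(x',j)$ is fixed, $x$ is uniform on $[x',x'+m^{-j}[$ and $G=G'_{x',j}$. Put
\[
\widetilde N_s(\theta)=\begin{cases}G_x(\theta)&\text{if }|\theta_1-x\theta_2|\le m^{-j-1}|\theta_2|,\\ G'_{x',j}(\theta)&\text{otherwise.}\end{cases}
\]
This is exact when $\theta_2=0$, so by homogeneity we may take $\theta_2=1$. In the second family it is exact with probability at least $1-2/m$. In the first family, let $z=|\theta_1-x|$. The statistic is exact if $z\le m^{-j-1}$. If $z\ge m^{1-j}$, its error is at most $2zm^{-j}+2m^{-2j}\le4z^2/m$. At most two values of $j$ remain. Since $2/m\le e^{-S}$, hypothesis \eqref{H} holds with $\varphi_s=4/m\le1/16$.

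At $\theta=(x,1)$ we have $G_x(\theta)=0$, $G'_{x',j}(\theta)\ge2\lambda$ and $\|\theta\|^2\le2$. An error of at most $1/4$ would force $Q(\theta)\le\lambda/2$ for the first matrix and $Q(\theta)\ge\lambda$ for the second. So every observation produces an error larger than $1/4$ for at least one of the two. Under the uniform prior on either family, the observation is uniform. The two average failure probabilities therefore add up to at least one, which proves the claim. \qed

\begin{thebibliography}{99}
\bibitem{AM} P. Abdalla and S. Mendelson. Covariance estimation with direction dependence accuracy. arXiv:2402.08288, 2024.
\bibitem{AZ} P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. \emph{J. Eur. Math. Soc.} 28, 1809--1847, 2026.
\bibitem{BMY} M. Banna, F. Merlev\`ede and P. Youssef. Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices Theory Appl.} 5, 2016.
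\bibitem{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem{C} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem{G} I. Giulini. Robust dimension-free Gram operator estimates. arXiv:1511.06259, 2015.
\bibitem{J} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{MZ} S. Mendelson and N. Zhivotovskiy. Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} 48, 1648--1664, 2020.
\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 2009.
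\bibitem{MiZ} A. Minasyan and N. Zhivotovskiy. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. Preprint, 2023.
\bibitem{NAI} S. Nakakita, P. Alquier and M. Imaizumi. Dimension-free bounds for sums of dependent matrices and operators with heavy-tailed distributions. \emph{Electron. J. Stat.} 18, 2024.
\bibitem{NSW} J. Neeman, B. Shi and R. Ward. Concentration inequalities for sums of Markov-dependent random matrices. \emph{Inf. Inference} 13, 2024.
\bibitem{OR} R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485, 2022.
\bibitem{ORT} R. I. Oliveira, Z. F. Rico and P. Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.
\bibitem{OsR} D. Ostrovskii and A. Rudi. Affine invariant covariance estimation for heavy-tailed distributions. arXiv:1902.03086, 2019.
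\end{thebibliography}

\end{document}
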